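# Φ-No-Regret Learning and Game-Theoretic Equilibria from a Geometric Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenwald and Jafari showed that a Φ-no-regret learning algorithm exists for every finite set Φ of continuous linear transformations, and that such algorithms lead play to the set of Φ-equilibria. We give a short, self-contained proof. The agent's mixed action is an explicit geometric series in its positive regrets, and shifting the index of that series yields the one inequality required. The proof uses no fixed point or minimax theorem, no auxiliary learner, no concentration inequality, and no tuned parameter. The algorithm works on arbitrary measurable action spaces, almost surely, against adaptive opponents.

## 1 Introduction

An agent acts repeatedly, and its rewards depend on choices that others make at the same time. Looking back, it can ask whether a fixed rule for revising its actions would have earned more. Given a set Φ of such rules, a learning algorithm is *Φ-no-regret* if no rule in Φ keeps a positive average advantage in the long run. Constant rules give no-external-regret [11]. Rules that replace one action by another give no-internal-regret [7].

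Greenwald and Jafari [9] introduced this framework. Their main result has two parts: Φ-no-regret algorithms exist (their Theorem 3), and they converge to the set of Φ-equilibria (their Theorem 4). The difficulty lies in existence. In the spirit of Foster and Vohra [7] and Hart and Mas-Colell [12], they average the rules with weights proportional to positive regret, play a fixed point of the average, and invoke Blackwell's approachability theorem [1].

Later proofs take the weights from a separate no-external-regret learner, but keep the fixed point [2, 8, 14]. It is also known that an approximate fixed point suffices. Greenwald, Li, and Schudy [10] use power iteration, and Zhang et al. [15] average a finite orbit. Cai et al. [5] combine orbit averaging with the Hedge algorithm. Theirs is the simplest earlier argument we know that adapts to arbitrary action spaces and bounded rewards. A recent alternative, due to Farina and Perdomo [6], passes through multicalibration and expected variational inequalities.

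This article uses the following procedure. *Start at a fixed action. Give each rule a weight equal to the positive part of its cumulative regret, and give the instruction "stop" weight 1. Draw by weight, applying each rule drawn, until "stop" appears. Then play the current action.* The regret-weighted advantage of all the rules over the resulting action turns out to equal the advantage of that action over the starting one. It is therefore bounded, however large the regrets are, and this is enough.

The distribution of such a stopped walk is a classical object, namely the resolvent of a Markov chain, familiar from PageRank [4]. Walks from a root action appear in [5]. Bowling and Zinkevich [3] combine returns to a root with regret matching, using a depth cutoff, biased regrets, and a stationary distribution. Our contribution is to set a unit stopping weight against the *unnormalized* regrets, which removes both the fixed point and the need to tune an approximation to it. We have not seen this choice elsewhere. The other steps are standard, and we prove them in full.

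Section 2 proves an elementary criterion for approaching the negative orthant. Section 3 proves the existence theorem and compares the proof with its predecessors. Section 4 deduces convergence to equilibrium.

## 2 Approachability

Let $A$ and $A'$ be nonempty measurable spaces of actions, for the agent and its opponents respectively. Write $\Delta(A)$ for the probability measures on $A$, and $\delta_a$ for the point mass at $a$. For a bounded measurable function $f$ on $A\times A'$ and a finite measure $\mu$ on $A$, put $f(\mu,a')=\int f(a,a')\,d\mu(a)$.

A *learning algorithm* measurably assigns a distribution $q_{t+1}\in\Delta(A)$ to each history $(a_1,a'_1),\dots,(a_t,a'_t)$. The opponents may randomize and react to the history, but they do not see the agent's current draw. That is, given the history and $a'_{t+1}$, the action $a_{t+1}$ has law $q_{t+1}$.

Let $S$ be finite, and let $\rho:A\times A'\to\mathbb R^S$ be bounded and measurable. Put
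$$R_t=\sum_{\tau=1}^t\rho(a_\tau,a'_\tau),\qquad R_0=0 .$$
With positive parts taken coordinatewise, the Euclidean distance from $R_t/t$ to the negative orthant $\mathbb R^S_-$ is $\|R_t^+\|/t$.

**Definition 1.** *A learning algorithm $\rho$-approaches $\mathbb R^S_-$ if $\|R_t^+\|/t\to0$ almost surely, however the opponents play.*

The next lemma is a case of Jafari's extension [13] of Blackwell's theorem. Its proof is Blackwell's quadratic estimate, followed by the passage through perfect squares used in Rajchman's strong law of large numbers.

**Lemma 1.** *Let $\rho$ take values in $[-1,1]^S$. Suppose that after every history, and for every $a'\in A'$,*
$$R_t^+\cdot\rho(q_{t+1},a')\le1. \tag{1}$$
*Then $\mathbb E\|R_t^+\|^2\le(|S|+2)\,t$, and the algorithm $\rho$-approaches $\mathbb R^S_-$.*

*Proof.* For real $u,v$ we have $(u+v)^+\le|u^++v|$. Squaring and summing over coordinates gives
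$$\|R_{t+1}^+\|^2\le\|R_t^+\|^2+2R_t^+\cdot\rho(a_{t+1},a'_{t+1})+|S| .$$
By (1), the middle term has expectation at most 2, which proves the first claim.

Hence $\sum_k(\|R_{k^2}^+\|/k^2)^2$ has finite expectation, so its terms tend to zero almost surely. If $k^2\le t<(k+1)^2$, then each coordinate of $R_t$ is within $2k$ of that of $R_{k^2}$. Thus, almost surely,
$$\frac{\|R_t^+\|}{t}\le\frac{\|R_{k^2}^+\|+2k\sqrt{|S|}}{k^2}\longrightarrow0. \qquad\square$$

## 3 No-Regret Learning

Let $r:A\times A'\to\mathbb R$ be a bounded measurable reward function, and let $\Phi$ be a finite set of linear maps $\phi:\Delta(A)\to\Delta(A)$. The regret vector $\rho_\Phi=(\rho_\phi)_{\phi\in\Phi}$ has coordinates
$$\rho_\phi(a,a')=r(\phi(\delta_a),a')-r(a,a').$$

**Definition 2.** *An algorithm is Φ-no-regret if it $\rho_\Phi$-approaches $\mathbb R^\Phi_-$.*

Regret depends on $\phi$ only through the measures $\phi(\delta_a)$. In place of the continuity assumed in [9], we need only that $a\mapsto\phi(\delta_a)(B)$ be measurable for each measurable $B$, and we assume this throughout. It is automatic for discrete $A$. It also holds for weakly continuous $\phi$ on any metric space $A$, by the monotone class theorem. We let $\phi$ act on finite measures by $\phi\mu=\int\phi(\delta_a)\,d\mu(a)$. This action commutes with sums of nonnegative series, and
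$$\rho_\phi(q,a')=r(\phi q,a')-r(q,a'). \tag{2}$$

For finite $A$ there are two standard examples. The set $\Phi_{\rm EXT}$ consists of the constant maps $q\mapsto\delta_b$. The set $\Phi_{\rm INT}$ consists of the maps $\phi_{ab}$, $a\ne b$, that move the mass at $a$ to $b$. The second example is the strongest possible [9, Proposition 1], as the usual decomposition of regret shows.

**Proposition 1.** *If $A$ is finite, a $\Phi_{\rm INT}$-no-regret algorithm is Φ-no-regret for every finite set $\Phi$ of linear maps.*

*Proof.* The value $\rho_{\phi_{ab}}(c,a')$ is $r(b,a')-r(a,a')$ if $c=a$, and zero otherwise. Hence $\rho_\phi=\sum_{a\ne b}\phi(\delta_a)(b)\,\rho_{\phi_{ab}}$. The coefficients lie in $[0,1]$, so $R^+_{t,\phi}\le\sum_{a\ne b}R^+_{t,\phi_{ab}}$. $\square$

We now return to arbitrary $A$ and prove the existence theorem [9, Theorem 3].

**Theorem 1.** *For every bounded reward function $r$ and every finite $\Phi$, there is a Φ-no-regret learning algorithm.*

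*Proof.* Shift and rescale $r$ so that $0\le r\le1$; this only multiplies regrets by a positive constant. Fix an action $o\in A$. Given the history through time $t$, let $x=R_t^+$ be the vector of positive cumulative regrets, and put
$$s=\sum_{\phi\in\Phi}x_\phi,\qquad M=\sum_{\phi\in\Phi}x_\phi\,\phi .$$
At time $t+1$, play
$$q=\sum_{k=0}^\infty\frac{M^k\delta_o}{(1+s)^{k+1}}. \tag{3}$$
Since $M$ multiplies total mass by $s$, the measure $q$ has mass $\sum_k s^k/(1+s)^{k+1}=1$. It depends measurably on the history, since each $q(B)$ is a series of rational functions of $x$.

Shifting the index in (3) gives $(1+s)q=\delta_o+Mq$. So by (2), for every $a'$,
$$x\cdot\rho_\Phi(q,a')=r(Mq,a')-s\,r(q,a')=r(q,a')-r(o,a')\le1. \tag{4}$$
This is condition (1), and Lemma 1 completes the proof. $\square$

Formula (3) is the procedure described in the introduction: its $k$th term is the contribution of runs that apply exactly $k$ rules before stopping. Sampling it takes $1+s$ draws on average. The algorithm is thus explicit and single-valued on every action space. For infinite $A$, the proof in [9] provides neither property, as its authors point out.

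The proof can be compared with the two closest earlier arguments.

*Exact fixed points* [7, 9, 12]. These proofs also need Lemma 1, or Blackwell's theorem in its place. They must then set aside the case $s=0$, show that $M/s$ has a fixed point, and select one. Formula (3) replaces all three steps, even when $A$ is finite.

Without compactness, which the proof in [9] takes for granted, the fixed point may not exist. Let $A=\{1,2,\dots\}$ and $r(a,a')=1-1/a$, and let $\Phi$ contain only the map induced by $a\mapsto a+1$. Then $\rho_\phi(q,a')>0$ for every $q$. So $\phi$ has no fixed point, and after the first round no $q$ satisfies (1) with 0 on the right. Theorem 1 still applies.

*Approximate fixed points* [5, 15]. The proof of Cai et al. fixes a horizon $T$ and splits the regret into two parts. It bounds the first by the regret theorem for Hedge. It bounds the second by telescoping along a walk of depth $\sqrt T$ and applying the Azuma–Hoeffding inequality. To reach the almost sure statement of Theorem 1, one must still remove the horizon and sum the failure probabilities.

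Here there is no horizon, learning rate, depth, or second learner, and neither of those two theorems is used. The regrets themselves set the length of the walk, and (4) is the entire error analysis. The cost is quantitative. For rewards in $[0,1]$, Lemma 1 bounds the expected maximum regret by $\sqrt{(|\Phi|+2)t}$, whereas Hedge gives order $\sqrt{t\log|\Phi|}$. The theorem of [9] asserts no rate.

## 4 Φ-Equilibrium

Now let $n$ players move simultaneously, each randomizing independently given the history. Player $i$ has an action space $A_i$, a bounded measurable reward $r_i$ on $X=A_1\times\dots\times A_n$, and a finite set $\Phi_i$ of maps as in Section 3. Write $\rho^i_\phi$ and $R^i_{t,\phi}$ for that player's one-round and cumulative regrets.

For $z\in\Delta(X)$ and $\phi\in\Phi_i$, define $\phi(z)$ by drawing a profile from $z$ and replacing its coordinate $a_i$ with a draw from $\phi(\delta_{a_i})$. Then
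$$r_i(\phi(z))-r_i(z)=\int_X\rho^i_\phi\,dz. \tag{5}$$

**Definition 3.** *Let $g(z)$ be the largest positive part of (5), over all $i$ and all $\phi\in\Phi_i$. The distribution $z$ is a Φ-equilibrium if $g(z)=0$.*

In a finite game, $\Phi_{\rm INT}$ gives the correlated equilibria. The choice $\Phi_{\rm EXT}$ gives the coarse correlated equilibria, called generalized minimax equilibria in [9].

Let $z_t$ be the empirical distribution of the first $t$ profiles. Part (a) below is what the proof of [9, Theorem 4] establishes, and it rests on the same observation. Part (b) turns it into convergence in distance.

**Theorem 2.** *Suppose that each player $i$ uses a $\Phi_i$-no-regret algorithm.*

*(a) Almost surely, $g(z_t)\to0$.*

*(b) Suppose also that the game is finite or, more generally, that the $A_i$ are compact metric spaces, the $r_i$ are continuous, and the maps are weakly continuous. Then the set $E$ of Φ-equilibria is nonempty, and $d(z_t,E)\to0$ almost surely, for any metric $d$ inducing the weak topology.*

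*Proof.* At $z=z_t$, the right side of (5) equals $R^i_{t,\phi}/t$. There are finitely many pairs $(i,\phi)$, so (a) follows.

In case (b), each $r_i$ is uniformly continuous and each map $a_i\mapsto\phi(\delta_{a_i})$ is weakly continuous. So each $\rho^i_\phi$ is continuous, and $g$ is continuous on the compact space $\Delta(X)$. On the event in (a), every subsequence of $(z_t)$ therefore has a further subsequence converging to a zero of $g$, that is, to a point of $E$. Both claims follow. $\square$

Theorem 2 uses the no-regret property against opponents who react to play, as the proof in [9] implicitly does. Theorem 1 supplies this property.

A guarantee against fixed sequences alone would not suffice. Let two players each choose three bits $(b,c,e)$ and earn their own $e$. Each draws $b$ uniformly, sets $c$ to the other's previous $b$, and sets $e=0$. As soon as the other fails to copy in this way, it plays $e=1$ forever. Any fixed sequence almost surely fails to copy at some time, so regret against it is bounded above. Against each other, however, the players choose the dominated bit $e=0$ forever.

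## 5 Conclusion

The existence of Φ-no-regret algorithms follows from a geometric series and a second moment estimate, and convergence to Φ-equilibria then follows from the definitions. The agent does not need a mixed action that is invariant under its regret-weighted rules. It needs only one whose regret-weighted gain is bounded, and a stopping weight of 1 provides this on any action space.
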